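\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\cl}{cl}

\title{A Rank Inequality and the Critical Points\\ of Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear networks with one-dimensional convolutional layers, trained with the squared error loss. Kohn, Mont\'ufar, Shahverdi and Trager proved that, if the strides exceed one and the data are generic, then every critical point representing a non-zero function is a regular point of the parametrization and maps to a smooth interior point of the function space. We give a short proof of their theorem in its general form, for arbitrary strides. It rests on an elementary inequality for strides exceeding one: the rank of the parametrization at a point with non-zero image is at least the dimension of some convolutional function space containing that image. The proof requires neither a classification of the critical points of the parametrization nor a stratification of its critical locus.
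\end{abstract}

\section{Introduction}

\emph{Linear networks} are compositions of linear maps that are trained through the entries of their factors. Their losses are non-convex, yet tractable enough for the critical points to be studied exactly \cite{BH89,Kaw16}. A critical point may come from the geometry of the set of representable functions, or it may exist only because the parametrization of that set drops rank. These two kinds were named ``pure'' and ``spurious'' in \cite{TKB20}.

\emph{Linear convolutional networks (LCNs)} have convolutions as their factors. It was shown in \cite{KMMT22} that composing such layers amounts to multiplying polynomials, and that spurious critical points do occur when the strides are one. Our starting point is the work of Kohn, Mont\'ufar, Shahverdi and Trager \cite{KMST24}, whose main theorem says that larger strides behave differently: for generic data, all non-zero critical points are pure and avoid both the singular locus and the boundary of the function space. Achour, Kohn and Rauhut \cite{AKR26} combined that theorem with a convergence result \cite{DRT26} to locate the limits of gradient flow, and Shahverdi \cite{Sha24} counted the complex critical points. Whether special loci contain critical points for a non-negligible set of data has since been studied for other models \cite{SMK26,RAS26,GKM26}.

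The only earlier proof of the theorem that we know is the original one. It first classifies the critical points of the parametrization by induction on the number of layers \cite[Section~4]{KMST24}. It then stratifies them by a ``common hyperroot degree,'' bounds the rank on each stratum, and bounds the codimension of each stratum by a further induction \cite[Propositions~7.7 and~7.8]{KMST24}. A dimension count for unions of normal spaces finishes the argument.

In this paper, we replace the classification, the stratification and both bounds by one inequality (Theorem~\ref{thm:rank}). Let each layer hand to the next one the largest factor of its polynomial that the next layer can accept. This produces another architecture representing the same function. A factor of degree $r$ handed across a stride $s$ lowers the dimension of the function space by $(s-1)r$, whereas it accounts for a rank drop of at most $r$. For $s\geq2$, the rank is therefore at least the dimension of the new function space. The dimension count then shows that a non-zero critical function avoids the discriminant inside that space, and the theorem follows.

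Several ingredients are taken from \cite{KMST24}: the passage to a reduced architecture, the finiteness of fibers up to scaling, the strategy of counting dimensions of normal spaces, and the observation that critical values have a repeated root. Moving factors to later layers is a variant of the $\bm s$-factorization that is used there to describe singularities. Our incidence set is a version of the Euclidean distance correspondence of \cite{DHOST16}. What is new is the comparison of the rank with the dimension of a second function space, together with its use. We prove everything we need about the multiplication map, and otherwise rely on the textbook statements in Fact~\ref{fact:dim}. The explicit descriptions of the singular locus and the boundary in \cite{KMST24} are separate results, which we neither use nor reprove.

\medskip

Section~\ref{sec:main} fixes notation and states the results. We prove the rank inequality in Section~\ref{sec:rank} and deduce the theorem on the squared error loss in Section~\ref{sec:opt}.

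\section{Main results}\label{sec:main}

The convolution with filter $w\in\RR^k$, stride $s$ and output dimension $d'$ is given by the matrix $T_{w,s}\in\RR^{d'\times d}$, where $d=s(d'-1)+k$ and
\[
(T_{w,s}\mathtt x)[i]=\sum_{j=0}^{k-1}w[j]\,\mathtt x[is+j],\qquad i=0,\ldots,d'-1.
\]
An \emph{architecture} consists of filter sizes $\bm k\in\ZZ_{>0}^L$ and strides $\bm s\in\ZZ_{>0}^L$. Filters of size one are allowed. We put
\[
S_l:=s_1\cdots s_{l-1},\qquad s:=s_1\cdots s_L,\qquad k:=1+\sum_{l=1}^L(k_l-1)S_l .
\]

An \emph{$S$-form} is a real homogeneous polynomial in $x^S,y^S$, and $\RR[x^S,y^S]_n$ denotes the space of $S$-forms of degree $n$ in these two variables. We identify the filter $w_l$ of layer $l$ with
\[
P_l=\sum_{j=0}^{k_l-1}w_l[j]\,x^{S_l(k_l-1-j)}y^{S_lj}\ \in\ V_l:=\RR[x^{S_l},y^{S_l}]_{k_l-1},
\]
and in the same way $\RR^k$ with $\RR[x,y]_{k-1}$. The $L$ layers compose to the convolution of stride $s$ whose filter has the entries $w[j]=\sum w_1[j_1]\cdots w_L[j_L]$, summed over $j_1S_1+\cdots+j_LS_L=j$. These are the coefficients of $P_1\cdots P_L$, as observed in \cite{KMMT22}.

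\begin{definition}
The \emph{parametrization map} of $(\bm k,\bm s)$ is
\[
\mu=\mu_{\bm k,\bm s}\colon V_1\times\cdots\times V_L\to\RR^k,\qquad \theta=(P_1,\ldots,P_L)\mapsto P_1\cdots P_L .
\]
Its image is the \emph{function space} $\M=\M_{\bm k,\bm s}$. We write $\overline\M$ for its Zariski closure in $\RR^k$ and $\cl$ for Euclidean closure. The \emph{relative boundary} is $\partial\M:=\M\cap\cl(\overline\M\setminus\M)$.
\end{definition}

A point is \emph{regular} for a polynomial map if the differential attains its maximal rank there, and \emph{critical} otherwise. For a loss function, critical points are the zeros of the gradient.

An architecture is \emph{reduced} if $s_1,\ldots,s_{L-1}\geq2$. For an arbitrary architecture, group the layers into $M$ blocks according to the value of $S_l$, and let $\sigma$ be the map that multiplies the polynomials within each block. Then
\begin{equation}\label{eq:reduction}
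\mu_{\bm k,\bm s}=\mu_{\tilde{\bm k},\tilde{\bm s}}\circ\sigma,
\end{equation}
where $(\tilde{\bm k},\tilde{\bm s})$ is a reduced architecture with one layer per block. After renaming $x^{S_l},y^{S_l}$ as $x,y$, the multiplication within a block is the parametrization map of a stride-one architecture. In the notation of \cite{KMST24}, $\sigma=(\mu_{\tilde{\bm k}^1,\bm1},\ldots,\mu_{\tilde{\bm k}^M,\bm1})$.

Our first statement is the rank inequality.

\begin{theorem}\label{thm:rank}
Let $(\bm k,\bm s)$ be reduced and let $\mu(\theta)\neq0$. Then there is $\bm k'\in\ZZ_{>0}^L$, with the same end-to-end filter size $k$, such that
\[
\mu(\theta)\in\M_{\bm k',\bm s}\qquad\text{and}\qquad \rank(d_\theta\mu)\geq\dim\M_{\bm k',\bm s}.
\]
\end{theorem}

\begin{example}
For $\bm k=(3,2)$ and $\bm s=(2,1)$, the function space has dimension four. Take non-zero $P_1=ax^2+bxy+cy^2$ and $P_2=dx^2+ey^2$. The rank is four, and $\bm k'=\bm k$ works, unless $P_1$ and $P_2$ are proportional. In that case the rank is three, and the product lies in the three-dimensional space $\M_{(1,3),(2,1)}=\RR[x^2,y^2]_2$.

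For $\bm k=(2,2)$ and $\bm s=(1,1)$, two proportional factors give rank two, while every stride-one function space in $\RR^3$ has dimension three. Thus the hypothesis on the strides cannot be dropped.
\end{example}

We now turn to training. Fix an output dimension $d_L$ and let $d_0=s(d_L-1)+k$. We store $N$ inputs and outputs as the columns of $X\in\RR^{d_0\times N}$ and $Y\in\RR^{d_L\times N}$. The squared error loss is
\[
\ell_{X,Y}(w):=\|Y-T_{w,s}X\|_F^2\quad\text{on filters},\qquad \mathcal L_{X,Y}:=\ell_{X,Y}\circ\mu\quad\text{on parameters}.
\]
A statement holds for \emph{almost all data} if it holds for all $(X,Y)$ outside a proper algebraic subset of $\RR^{d_0\times N}\times\RR^{d_L\times N}$.

\begin{theorem}[{\cite[Theorem~2.12]{KMST24}}]\label{thm:main}
Let $(\bm k,\bm s)$ be any architecture and let $N\geq k$. For almost all data, one of the following holds at each critical point $\theta$ of $\mathcal L_{X,Y}$:
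\begin{enumerate}
\item $\theta$ is regular for $\mu$, and $\mu(\theta)$ lies neither in $\Sing(\overline\M)$ nor in $\partial\M$;
\item $\mu(\theta)=0$;
\item $\theta$ is critical for $\sigma$.
\end{enumerate}
\end{theorem}

For a reduced architecture, $\sigma$ is the identity and the third case does not arise. In the first case, $\M$ is a manifold near $\mu(\theta)$ and $d_\theta\mu$ maps onto its tangent space, so $\mu(\theta)$ is a critical point of $\ell_{X,Y}|_{\M}$.

\section{The rank of the parametrization}\label{sec:rank}

We use the following standard properties of dimension, with the convention $\dim\emptyset=-\infty$.

\begin{fact}[{see \cite[Chapters~2, 3 and~9]{BCR98}}]\label{fact:dim}
Let $E\subseteq\RR^n$ be a non-empty semialgebraic set and let $f\colon\RR^n\to\RR^p$ be a polynomial map.
\begin{enumerate}
\item[a)] The Zariski closure $\overline E$ has dimension $\dim E$. The sets $\Sing(\overline E)$ and $\cl(E)\setminus E$ are semialgebraic of smaller dimension.
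\item[b)] The set $f(E)$ is semialgebraic. If all fibers of $f|_E$ have dimension at most $e$, then $\dim f(E)\leq\dim E\leq\dim f(E)+e$.
\item[c)] The dimension of $f(\RR^n)$ is the maximal rank of the differential of $f$. The Zariski closure of $f(\RR^n)$ is irreducible, so its proper algebraic subsets have smaller dimension.
\end{enumerate}
\end{fact}

Let $\theta=(P_1,\ldots,P_L)$ have non-zero product $P$. By the product rule, $d_\theta\mu$ sends $(\dot P_1,\ldots,\dot P_L)$ to $P\sum_l\dot P_l/P_l$. In terms of the vector spaces of rational functions
\[
A_l:=\{\dot P_l/P_l:\dot P_l\in V_l\},\qquad B_l:=A_l+\cdots+A_L,
\]
this says that
\begin{equation}\label{eq:image}
\im(d_\theta\mu)=P\cdot B_1 .
\end{equation}
Each $A_l$ has dimension $k_l$ and contains the constants. Hence, for $l<L$, the number $c_l:=\dim(A_l\cap B_{l+1})-1$ is non-negative, and $\dim B_l=\dim B_{l+1}+k_l-1-c_l$. Summing over $l$ gives
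\begin{equation}\label{eq:rank}
\rank(d_\theta\mu)=m(\bm k)-\sum_{l=1}^{L-1}c_l,\qquad\text{where } m(\bm k):=1+\sum_{l=1}^L(k_l-1).
\end{equation}

Let $\Delta\subseteq\RR[x,y]_{k-1}$ consist of zero and the forms with a repeated complex linear factor. This set is algebraic: it is the zero locus of the discriminant if $k\geq3$, and $\{0\}$ otherwise. The next lemma recovers the dimension formula of \cite[Theorem~2.4]{KMST24} by the classical coprimality argument behind Sylvester's resultant.

\begin{lemma}\label{lem:squarefree}
For every architecture, $\dim(\M\cap\Delta)<\dim\M=m(\bm k)$. If $\mu(\theta)\notin\Delta$, then $\theta$ is regular for $\mu$, that is, $\rank(d_\theta\mu)=\dim\M$.
\end{lemma}

\begin{proof}
If $\mu(\theta)\notin\Delta$, then $P_l$ and $P_{l+1}\cdots P_L$ are coprime. The denominator of any $f\in A_l\cap B_{l+1}$, in lowest terms, divides both. So $f$ is a polynomial, and it is constant because it is homogeneous of degree zero. Thus all $c_l$ vanish and the rank is $m(\bm k)$.

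Such points exist: take $P_l=\prod_{j=1}^{k_l-1}\big(x^{S_l}-(a_{lj}y)^{S_l}\big)$ with pairwise distinct $a_{lj}>0$. By \eqref{eq:rank}, the rank is at most $m(\bm k)$ on the dense set where $\mu\neq0$, and hence everywhere. So $m(\bm k)$ is the maximal rank and $\M\not\subseteq\Delta$. Both claims on dimensions now follow from Fact~\ref{fact:dim}c).
\end{proof}

To bound $c_l$ at an arbitrary point, we find a small common denominator for $A_l\cap B_{l+1}$.

\begin{lemma}\label{lem:denominator}
Let $F\in\RR[x,y]$ be non-zero and homogeneous, and let $R$ be an $S$-form of largest degree dividing $F$. If $f$ is a quotient of two $S$-forms and $fF$ is a polynomial, then $fR$ is an $S$-form.
\end{lemma}

\begin{proof}
Write $fR=G/H$ with $S$-forms $G,H$ that are coprime in $\RR[x^S,y^S]$. They have no common zero in $\CC^2\setminus\{0\}$, so they are also coprime in $\RR[x,y]$. As $fF=(G/H)(F/R)$ is a polynomial, $H$ divides $F/R$. Thus the $S$-form $HR$ divides $F$, and $H$ is constant by the choice of $R$.
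\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For $l<L$, write $P_l=Q_lR_l$, where $R_l\in\RR[x^{S_{l+1}},y^{S_{l+1}}]_{r_l}$ and $r_l\geq0$ is as large as possible. Since $S_{l+1}$ divides $S_i$ for all $i>l$, every element of $B_{l+1}$ is a quotient of two $S_{l+1}$-forms of equal degree. By Lemma~\ref{lem:denominator} with $F=P_l$, multiplication by $R_l$ embeds $A_l\cap B_{l+1}$ into $\RR[x^{S_{l+1}},y^{S_{l+1}}]_{r_l}$. The latter space has dimension $r_l+1$, so
\begin{equation}\label{eq:cr}
c_l\leq r_l .
\end{equation}

Now we hand $R_l$ to layer $l+1$. Set $R_0=R_L=1$, $r_0=r_L=0$ and $Q_L=P_L$. Each $Q_l$ is an $S_l$-form because, like $P_l$ and $R_l$, it is unchanged when $x$ or $y$ is multiplied by an $S_l$-th root of unity. Therefore $R_{l-1}Q_l$ is an $S_l$-form, and
\[
\mu(\theta)=\prod_{l=1}^L(R_{l-1}Q_l)\in\M_{\bm k',\bm s},\qquad\text{where } k'_l:=k_l-s_lr_l+r_{l-1}\geq1 .
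\]
Using Lemma~\ref{lem:squarefree}, then $s_l\geq2$ together with \eqref{eq:cr}, and finally \eqref{eq:rank}, we obtain
\[
\dim\M_{\bm k',\bm s}=m(\bm k)-\sum_{l=1}^{L-1}(s_l-1)r_l\leq m(\bm k)-\sum_{l=1}^{L-1}c_l=\rank(d_\theta\mu).\qedhere
\]
\end{proof}

\section{Optimization}\label{sec:opt}

Being critical at a point where $\mu$ has rank $\rho$ imposes $\rho$ independent affine conditions on the outputs $Y$. A family of non-zero functions of dimension less than $\rho$ cannot make up for these conditions. The following lemma states this precisely, for an arbitrary architecture.

\begin{lemma}\label{lem:count}
Let $N\geq k$ and let $Z\subseteq\RR^k$ be semialgebraic. For almost all data, every critical point $\theta$ of $\mathcal L_{X,Y}$ with $\mu(\theta)\in Z\setminus\{0\}$ satisfies $\rank(d_\theta\mu)\leq\dim Z$.
\end{lemma}

\begin{proof}
We may assume that $Z\neq\emptyset$. Let $U$ be the set of all $X$ whose upper left $k\times k$ minor is non-zero. For $X\in U$, the linear map $\chi_X\colon w\mapsto T_{w,s}X$ is injective, because the first row of $T_{w,s}$ is $(w,0,\ldots,0)$. By the chain rule, $\theta$ is critical for $\mathcal L_{X,Y}$ exactly when
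\begin{equation}\label{eq:normal}
Y\in\chi_X(\mu(\theta))+\chi_X(\im(d_\theta\mu))^\perp .
\end{equation}
This is an affine subspace of $\RR^{d_L\times N}$ of codimension $\rank(d_\theta\mu)$.

Let $I$ be the set of triples $(X,P,Y)$ with $X\in U$ and $P\in Z\setminus\{0\}$ such that \eqref{eq:normal} holds for some $\theta\in\mu^{-1}(P)$ with $\rank(d_\theta\mu)>\dim Z$. It is a projection of a semialgebraic set, and hence semialgebraic. A non-zero polynomial $P$ has finitely many divisors up to scaling, and rescaling $P_l$ does not change $A_l$. By \eqref{eq:image}, only finitely many spaces $\im(d_\theta\mu)$ occur for $\theta\in\mu^{-1}(P)$. So the fiber of $I$ over $(X,P)$ is a finite union of affine spaces of codimension greater than $\dim Z$, and Fact~\ref{fact:dim}b) yields
\[
\dim I\leq(d_0N+\dim Z)+(d_LN-\dim Z-1)<(d_0+d_L)N .
\]
By Fact~\ref{fact:dim}a) and b), the projection of $I$ to the space of pairs $(X,Y)$ lies in a proper algebraic subset. The assertion holds for all $(X,Y)$ outside that subset with $X\in U$.
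\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the semialgebraic sets
\[
Z_0:=\Sing(\overline\M)\cup\partial\M\qquad\text{and}\qquad Z_{\bm k'}:=\M_{\bm k',\tilde{\bm s}}\cap\Delta,
\]
where $\bm k'$ runs over the finitely many tuples in $\ZZ_{>0}^M$ for which $(\bm k',\tilde{\bm s})$ has end-to-end filter size $k$. Since $\partial\M\subseteq\cl(E)\setminus E$ for $E=\overline\M\setminus\M$, Fact~\ref{fact:dim}a) gives $\dim Z_0<\dim\M$. For almost all data, the conclusion of Lemma~\ref{lem:count} holds for all of these sets at once. Fix such data, and let $\theta$ be a critical point of $\mathcal L_{X,Y}$ that is regular for $\sigma$ and has $P:=\mu(\theta)\neq0$. We must show that the first case of the theorem holds.

A stride-one architecture has $m(\bm k)=k$, so by Lemma~\ref{lem:squarefree} its parametrization has surjective differential at regular points. Applying this to each block shows that $d_\theta\sigma$ is surjective. By \eqref{eq:reduction}, Theorem~\ref{thm:rank} and Lemma~\ref{lem:squarefree}, there is $\bm k'$ such that $P\in\M_{\bm k',\tilde{\bm s}}$ and
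\[
\rank(d_\theta\mu)=\rank(d_{\sigma(\theta)}\mu_{\tilde{\bm k},\tilde{\bm s}})\geq\dim\M_{\bm k',\tilde{\bm s}}>\dim Z_{\bm k'} .
\]
Lemma~\ref{lem:count} gives $P\notin Z_{\bm k'}$, and hence $P\notin\Delta$. By Lemma~\ref{lem:squarefree}, $\theta$ is regular for $\mu$, so that $\rank(d_\theta\mu)=\dim\M>\dim Z_0$. A second application of Lemma~\ref{lem:count} gives $P\notin Z_0$.
\end{proof}

\end{document}
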